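# EXISTENCE AND COMPLEXITY OF AUTOMATIC METHODS FOR GENERATING RANDOM VARIATES FROM A CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic method for a class $\Phi$ of characteristic functions is a measurable randomized procedure that evaluates an unknown $\phi\in\Phi$ at finitely many points and returns a random variate whose characteristic function is exactly $\phi$. We show that a tight class closed under countable mixtures has an automatic method if and only if weak convergence within the class implies convergence in density. We then consider the densities $f$ with $|\phi(t)|\le A(1+|t|)^{-1-\alpha}$ and $f(x)\le B(1+|x|)^{-1-\beta}$, where $\alpha,\beta>0$. When $A$ and $B$ are large enough, the best worst-case probability of needing more than $n$ evaluations has exact order $n^{-\alpha\beta/(1+\alpha+\beta)}$, and finite expected time is possible if and only if $(\alpha-1)(\beta-1)>2$. The negative results allow exact real values of $\phi$ at random, adaptively chosen points. For the unimodal members of this class, we give an explicit algorithm with uniformly bounded expected time for every $\alpha,\beta>0$. It needs only the four constants.

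**Key words.** random variate generation, characteristic functions, black box, lower bounds, expected time complexity, convergence in density, Bernoulli factory, unimodality

**AMS subject classifications.** 65C10, 60E10, 68Q17

## 1. Introduction

A subprogram returns the value $\phi(t)$ of a characteristic function at any real frequency $t$ that we name. We know only that $\phi$ belongs to a class $\Phi$, and we want a random variate with characteristic function $\phi$. No error is permitted, and the subprogram may be called only finitely often.

To make this precise, let $\omega$ be an i.i.d. sequence of uniform $[0,1]$ random variables. A *method* is a rule which, after receiving answers $y_1,\dots,y_n\in\mathbb C$, either names a new frequency or stops and returns a real number $X$. The decision, the frequency and $X$ are Borel functions of $(\omega,y_1,\dots,y_n)$, defined for all possible answers. The number of evaluations is $N$. The method is *automatic for* $\Phi$ if, for each $\phi\in\Phi$, we have $N<\infty$ almost surely and $X$ has characteristic function $\phi$.

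The computations between evaluations are not restricted, so our negative results apply to every algorithm in the usual real-number model. When we speak of the *time* taken by an explicit algorithm, we charge one unit for an evaluation of $\phi$, a uniform variate, or an elementary operation on real numbers (arithmetic, comparison, truncation, exp, log, sin, cos).

The problem and the word "automatic" come from Devroye (1986a). He solved it for real $\phi$ that are convex on $[0,\infty)$ and satisfy

$$|\phi(t)|\le A'|t|^{-1-\alpha},\qquad 1-\operatorname{Re}\phi(t)\le B'|t|^\beta \tag{1.1}$$

with $\alpha,\beta\in(0,1]$. His algorithm needs the exact value of $\int\phi$, and its expected time is in general infinite. He pointed out that his principles apply to many other classes. Two questions follow. Which classes have an automatic method? And when can the expected time be finite?

Other work gives sufficient conditions or changes the problem. The rejection algorithms of Devroye (1981) and Barabesi and Pratelli (2014, 2015) take the inversion integral as computable. Devroye (1986b, § XIV.3) replaces that integral by quadrature rules with guaranteed error bounds, and Devroye (1989) treats Fourier coefficients in a similar spirit. Numerical inversion gives approximate variates; see Abate and Whitt (1992) and Chen, Feng and Lin (2012). We know of no earlier necessary condition or lower bound for exact generation in this model. For the analogous problem of making one coin from another, existence was settled by Keane and O'Brien (1994).

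In § 3 we answer the first question for all tight classes that are closed under countable mixtures. *Such a class has an automatic method if and only if every sequence in it that converges weakly to a member also converges in density.* The method obtained in this generality is a Borel procedure and need not be computable. We also show that a nonempty class closed under countable mixtures and a unit translation has no automatic method. The criterion is easy to check (§ 4). For example, a nonincreasing bound $g$ on $|\phi|$ guarantees a method for every tight class that obeys it precisely when $\int g<\infty$.

For the second question, fix $A,B,\alpha,\beta>0$ and let $\Phi(\alpha,\beta)$ be the class of densities with

$$|\phi(t)|\le A(1+|t|)^{-1-\alpha},\qquad f(x)\le H(x):=B(1+|x|)^{-1-\beta}. \tag{1.2}$$

Devroye's convex characteristic functions satisfy bounds of this form, by his Lemma 5.3. In §§ 5 and 6 we find the optimal tail of $N$ for this class when $A$ and $B$ are large enough. *Finite expected time is then possible if and only if $(\alpha-1)(\beta-1)>2$.* In § 7 we show that the threshold disappears for unimodal densities: *one explicit algorithm handles all unimodal members of $\Phi(\alpha,\beta)$ in bounded expected time.* It needs neither the mode nor any integral of $\phi$. Applications to self-decomposable laws and sums are in § 8.

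The main difficulty in the negative results is that one exact real answer can identify a distribution among uncountably many. We remove this advantage in § 2 by making the black box random. Throughout, we identify $\phi$ with its law $\mu$ and its density $f$, which is taken continuous when $\phi$ is integrable. We write $\hat F(t)=\int e^{itx}F(x)\,dx$.

## 2. Random black boxes

Gaussian measures are a standard tool for handling adaptive linear observations (Traub, Wasilkowski and Woźniakowski (1988)). We need a version that compares two Gaussian models exactly.

Let $\mathbb B$ be the separable Banach space of real sequences $\theta=(\theta_j)_{j\ge1}$ with $\theta_j/j\to0$, normed by $\sup_j|\theta_j|/j$. Give $\theta$ independent standard normal coordinates. Then $\theta\in\mathbb B$ almost surely. Every nonempty open set has positive probability, since finitely supported sequences are dense and $\sum_jP(|\theta_j|>\varepsilon j)<\infty$.

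A *random box* is a function

$$\xi_\theta(t)=\xi_0(t)+\sum_j\theta_j\psi_j(t),$$

where $\xi_0,\psi_1,\psi_2,\dots$ are continuous complex functions and $\sum_j j\sup|\psi_j|<\infty$. It need not be a characteristic function.

For a list $S$ of $n$ frequencies, write $\xi_\theta(S)=\xi_0(S)+\Psi\theta\in\mathbb R^{2n}$. This Gaussian vector has covariance $\Psi\Psi^*$. It has a continuous positive density $p_S$ on the affine space $V_S=\{\xi_\theta(S):\theta\in\mathbb B\}$. For $y\in V_S$, let $\Pi_{S,y}$ be the law of

$$\theta+\Psi^*(\Psi\Psi^*)^{+}\bigl(y-\xi_\theta(S)\bigr), \tag{2.1}$$

where $+$ denotes the pseudo-inverse. This is the usual conditional law of $\theta$ given $\xi_\theta(S)=y$. Both $p_S(y)$ and $\Pi_{S,y}$ are Borel in $(S,y)$ and continuous in $y$.

Two boxes $\xi,\xi'$ are *equivalent up to $n$* if $V_S=V'_S$ for all lists of length at most $n$. They are *equivalent* if this holds for all $n$.

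**LEMMA 2.1** (the transfer formula). *Let $\xi,\xi'$ be equivalent up to $n$, and let $G\subset\mathbb B$ be a Borel set. Run a method on $\xi_\theta$ and on $\xi'_\theta$, with $\omega$ independent of $\theta$, and use primes for the second run. Let $S$ and $y$ be the frequencies and answers of the first run, and put*

$$W=\frac{p'_S(y)}{p_S(y)}\,\Pi'_{S,y}(G).$$

*Then, for all Borel sets $D\subset\mathbb R$,*

$$P(\theta\in G,\ N'\le n,\ X'\in D)=E(W;\ N\le n,\ X\in D).$$

*For equivalent boxes, "$\le n$" may be replaced by "$<\infty$".*

*Proof.* Fix $\omega$, and let the method go on asking for the value at $0$ after it has stopped. The list $S_j$ of the first $j$ frequencies is a function of the first $j-1$ answers. Let $Q_j$ be the law of the first $j$ answers from $\xi_\theta$, and set $R_j(y)=p'_{S_j}(y)/p_{S_j}(y)$. We claim that for $j\le n$ the joint law of the first $j$ answers from $\xi'_\theta$ and of $\theta$ is

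$$R_j(y)\,Q_j(dy)\,\Pi'_{S_j,y}(d\theta). \tag{2.2}$$

We prove this by induction, together with its special case $\xi'=\xi$. It is trivial for $j=0$.

Given $y$, the next frequency is a constant. Let $\kappa'(dz)$ be the law of the next answer under $\Pi'_{S_j,y}$. Conditioning a Gaussian law in two steps is the same as conditioning it in one. Hence the joint law of that answer and $\theta$ is $\kappa'(dz)\Pi'_{S_{j+1},(y,z)}(d\theta)$.

On the affine space $\{z:(y,z)\in V_{S_{j+1}}\}$, which may be a single point, $\kappa'$ has density $c\,p'_{S_{j+1}}(y,z)/p'_{S_j}(y)$. The Jacobian constant $c$ depends only on $V_{S_{j+1}}$. For a fixed list, these Gaussian identities hold at every $y\in V_{S_j}$ by continuity, so they may be used with a list that depends on $y$.

The same statements hold for $\xi$, with the same $c$. Thus $d\kappa'/d\kappa=R_{j+1}/R_j$, and $Q_{j+1}(dy,dz)=Q_j(dy)\kappa(dz)$. This proves (2.2) for $j+1$.

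The event of stopping after exactly $j$ evaluations with output in $D$ depends only on $\omega$ and the first $j$ answers. Integrate (2.2) over this event and $G$, sum over $j$, and integrate over $\omega$. ∎

**LEMMA 2.2.** *Fix a box $\xi$, a list $S$, a point $y\in V_S$ and an open set $G\subset\mathbb B$.*

(i) *If $\xi_\theta(S)=y$ for some $\theta\in G$, then $\Pi_{S,y}(G)>0$.*

(ii) *Let $\xi^k$ be boxes equivalent to $\xi$ with $\xi^k_\theta(S)=R_k\xi_\theta(S)+z_k$, where the matrices $R_k$ tend to the identity and $z_k\to0$. Then*

$$\liminf_k\ \frac{p^k_S(y)}{p_S(y)}\,\Pi^k_{S,y}(G)\ \ge\ \Pi_{S,y}(G).$$

*Proof.* The map (2.1) is continuous and fixes each $\theta$ with $\xi_\theta(S)=y$. In case (i), the inverse image of $G$ is therefore a nonempty open set.

In case (ii), the covariance matrices converge and have the same range as their limit, so their pseudo-inverses converge. Thus $p^k_S(y)\to p_S(y)$, and the maps (2.1) converge in $\mathbb B$ at every $\theta$. Since $G$ is open, Fatou's lemma applies. ∎

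## 3. A criterion for existence

Let $\mu_k,\mu$ be probability measures with densities $f_k,f$ with respect to a common dominating measure. Following Thorisson (1995), we say that $\mu_k\to\mu$ *in density* if $\liminf f_k=f$ almost everywhere. This is stronger than convergence in total variation. Thorisson showed that it is equivalent to the existence of a coupling in which $X_k=X$ for all large $k$. Algorithm A1 below borrows the layer decomposition used for that coupling.

We write $\|\nu\|$ for total mass and $\bigwedge$ for the greatest lower bound of a family of measures. If $\mu_k\to\mu$ weakly, then $\bigwedge_{k\ge n}\mu_k\le\mu$. A weakly convergent sequence therefore converges in density if and only if

$$\lim_{n\to\infty}\Bigl\|\bigwedge_{k\ge n}\mu_k\Bigr\|=1. \tag{3.1}$$

Let $q_1,q_2,\dots$ enumerate the rationals. A *finite precision method* receives at stage $n$ complex rational approximations to $\phi(q_1),\dots,\phi(q_n)$, each with error at most $1/n$. It must stop almost surely and be exact for every $\phi\in\Phi$ and every fixed choice of these approximations.

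**THEOREM 3.1.** *Let $\Phi$ be tight and closed under countable mixtures. The following are equivalent.*

(i) *$\Phi$ has an automatic method.*

(ii) *Whenever $\mu_k,\mu\in\Phi$ and $\mu_k\to\mu$ weakly, $\mu_k\to\mu$ in density.*

(iii) *$\Phi$ has a finite precision method.*

*The implication* (i) ⇒ (ii) *holds without tightness, and* (ii) ⇒ (iii) ⇒ (i) *holds without closure under mixtures.*

*Proof of* (i) ⇒ (ii). Let $\phi_k\to\phi$ in $\Phi$, and let $G$ be the open unit ball of $\mathbb B$. Define

$$\xi_\theta=\phi+\sum_{j\ge1}2^{-j-2}\Bigl(1+\frac{\theta_j}{j}\Bigr)(\phi_j-\phi), \tag{3.2}$$

and put $\xi^k_\theta=\xi_\theta+\frac12(\phi_k-\phi)$. For $\theta\in G$, the weights in (3.2) are positive and sum to at most $\frac12$. So $\xi_\theta$ and $\xi^k_\theta$ belong to $\Phi$. The boxes are equivalent, since $\phi_k-\phi$ is a multiple of $\psi_k$.

As $G$ is symmetric, $E(\theta_j\mid\theta\in G)=0$. Given $\theta\in G$, the output of an automatic method run on $\xi^k_\theta$ therefore has law $\frac12\mu_k+\rho$, where

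$$\rho=\tfrac14\mu+\sum_j2^{-j-2}\mu_j,\qquad \|\rho\|=\tfrac12 .$$

Lemma 2.1 expresses all these laws through a single run on $\xi_\theta$:

$$P(\theta\in G)\,(\tfrac12\mu_k+\rho)(D)=E(W_k;\ N<\infty,\ X\in D).$$

Replacing $W_k$ by $\inf_{k\ge n}W_k$ on the right gives a measure that lies below the left side for every $k\ge n$. Comparing total masses, we get

$$P(\theta\in G)\Bigl(\tfrac12\Bigl\|\bigwedge_{k\ge n}\mu_k\Bigr\|+\tfrac12\Bigr)\ \ge\ E\Bigl(\inf_{k\ge n}W_k;\ N<\infty\Bigr). \tag{3.3}$$

On $\{N<\infty\}$ the list $S$ is finite, so $\phi_k(S)\to\phi(S)$. By Lemma 2.2(ii), $\liminf W_k\ge\Pi_{S,y}(G)$. Lemma 2.1 with $\xi'=\xi$ gives

$$E(\Pi_{S,y}(G);\ N<\infty)=P(\theta\in G)>0. \tag{3.4}$$

Monotone convergence in (3.3) now yields (3.1).

*Proof of* (ii) ⇒ (iii) ⇒ (i). The mass of the greatest lower bound of a family of probability measures is the infimum of the corresponding masses for finite subfamilies. To see this, take an increasing sequence of finite subfamilies that approaches the infimum. The decreasing limit of their greatest lower bounds lies below every member, since otherwise adding that member would take the mass below the infimum.

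Let $\nu_n$ be the greatest lower bound of all members of $\Phi$ consistent with the approximations received in stages $1,\dots,n$. Put $\nu_0=0$. If $\mu$ is the true law, then $\nu_0\le\nu_1\le\dots\le\mu$.

Choose a finite nonempty family $\mathcal F_n$ of consistent members with $\|\bigwedge\mathcal F_n\|\le\|\nu_n\|+1/n$. List $\mathcal F_1,\mathcal F_2,\dots$ one after another. The characteristic functions in this list tend to $\phi$ at every rational point. By tightness, the laws tend weakly to $\mu$. By (ii) and (3.1), $\|\bigwedge\mathcal F_n\|\to1$. Hence $\nu_n\uparrow\mu$. Consider the following procedure.

> **A1.** Generate a uniform $[0,1]$ variate $U$, and set $n\leftarrow0$.
> REPEAT $n\leftarrow n+1$. Read the approximations of stage $n$.
> UNTIL $U<\|\nu_n\|$.
> EXIT with a variate drawn from the law proportional to $\nu_n-\nu_{n-1}$.

It stops almost surely, and its output has law $\sum_n(\nu_n-\nu_{n-1})=\mu$. There are only countably many finite histories. The last step therefore draws from a countable table of laws that depends only on $\Phi$, and the procedure is Borel. This proves (iii). Rounding the exact values of $\phi$ gives (i). ∎

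*Remark* 3.1. Closure under finite mixtures is not enough. The laws with finite support in $[0,1]$ form a tight convex class that violates (ii). Yet each can be recovered from finitely many exact values by Prony's classical method. The matrix $(\phi(j-k))_{0\le j,k\le n}$ first becomes singular when $n$ is the number of atoms, and it then determines the atoms and their weights.

Tightness cannot simply be dropped either.

**THEOREM 3.2.** *Let $\Phi$ be nonempty, closed under countable mixtures, and closed under $\phi(t)\mapsto e^{it}\phi(t)$. Then $\Phi$ has no automatic method.*

*Proof.* Suppose that it has one. Take $\phi\in\Phi$, set $\phi_j(t)=e^{ijt}\phi(t)$ for $j\ge0$, and define $\xi_\theta$ by (3.2), with the same $G$. This time put $\xi^k_\theta(t)=e^{ikt}\xi_\theta(t)$. These functions belong to $\Phi$ when $\theta\in G$.

For $S=(t_1,\dots,t_n)$, let $R$ be the diagonal rotation with entries $e^{it_l}$. The space $V_S$ is the real affine hull of $\{R^j\phi(S):j\ge0\}$. The map $R$ sends it into itself, and hence onto itself by dimension. So the boxes are equivalent.

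Let $\rho$ be the law of the output on $\xi_\theta$ given $\theta\in G$. For a bounded interval $D$, Lemma 2.1 gives

$$E\Bigl(\sum_{k\ge1}W_k;\ N<\infty,\ X\in D\Bigr)=P(\theta\in G)\sum_{k\ge1}\rho(D-k)<\infty .$$

Thus $W_k\to0$ almost surely on $\{N<\infty\}$. But for every finite $S$, compactness of the torus gives a subsequence along which $R^k$ tends to the identity. Lemma 2.2(ii) then forces $\Pi_{S,y}(G)=0$ almost surely on $\{N<\infty\}$. This contradicts (3.4). ∎

In particular, there is no automatic method for all integer-valued laws, or for all location mixtures of the standard normal law. Both classes satisfy (ii).

## 4. Some classes of characteristic functions

We now apply the criterion to several kinds of prior information.

**THEOREM 4.1.** *Let $g:[1,\infty)\to[0,1]$ be nonincreasing.*

(a) *A tight class has an automatic method if one of the following holds:*

1. *$\int g<\infty$, and all members satisfy $|\phi(t)|\le g(|t|)$ for $|t|\ge1$;*
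2. *$\int|\phi|$ has the same finite value for all members;*
3. *all members have unimodal densities.*

(b) *If $\int g=\infty$, there is no automatic method for the class of all densities with*

$$f(x)\le\frac2{1+x^2},\qquad \int|\phi|\le2,\qquad |\phi(t)|\le g(|t|)\quad(|t|\ge1).$$

*Proof.* For (a), let $\phi_k\to\phi$ within the class. We have $\int|\phi_k-\phi|\to0$, by dominated convergence in case 1 and by the Riesz–Scheffé lemma in case 2. So $f_k\to f$ uniformly. In case 3, for every $h>0$,

$$f_k(x)\ge h^{-1}\min\bigl(\mu_k[x-h,x],\ \mu_k[x,x+h]\bigr).$$

Letting $k\to\infty$ and then $h\downarrow0$ gives $\liminf f_k\ge f$ almost everywhere. Fatou's lemma gives equality. Theorem 3.1 applies in all three cases.

The class in (b) is closed under countable mixtures, so it suffices to violate (ii). It contains

$$f_0(x)=\frac{1-\cos x}{\pi x^2}\le\frac1{1+x^2},\qquad \phi_0(t)=(1-|t|)_+ .$$

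For each integer $k\ge2$, choose $k'>k$ with $\int_k^{k'}g(s+1)\,ds=1$. For real $z$, put

$$h_k(x)=\int_k^{k'}g(s+1)\cos(sx)\,ds,\qquad f_{k,z}(x)=f_0(x)\bigl(1-h_k(x-z)\bigr).$$

Since $|h_k|\le h_k(0)=1$, we have $0\le f_{k,z}\le2f_0$. For $t\ge0$,

$$\hat f_{k,z}(t)=\phi_0(t)-\frac12\int_k^{k'}g(s+1)e^{isz}\phi_0(t-s)\,ds .$$

The last term vanishes for $t\le k-1$, so $f_{k,z}$ is a density. For $t\ge1$ its modulus is at most $g(t)/2$, because only $s>t-1$ contributes. The integral of its modulus over $t\ge0$ is at most $\frac12$. Hence $f_{k,z}$ is in the class.

For each $k$, choose finitely many $z$ such that $\max_zh_k(x-z)\ge\frac12$ on $[-k,k]$. List the corresponding densities in order of increasing $k$. The sequence converges weakly to $f_0$, but its lower limit is at most $f_0/2$. ∎

*Remark* 4.1. With $g\equiv1$, we see that for tight classes the exact value of $\int|\phi|$ always suffices, whereas an upper bound need not.

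*Remark* 4.2. Exact generation can be impossible when approximation is easy. Take $g(t)=1/t$ in (b). The class is weakly compact. By Plancherel's theorem and the bound on $f$, weak convergence within it implies $L^1$ convergence. By compactness, for each $\varepsilon>0$ there is an $n$ such that $\phi(q_1),\dots,\phi(q_n)$ determine the law to within $\varepsilon$ in total variation.

## 5. The optimal time under polynomial bounds

From here on, $C$ and $c$ denote positive constants that depend only on $A,B,\alpha,\beta$ and may change from line to line. Put

$$\gamma=\frac{\alpha\beta}{1+\alpha+\beta}.$$

**THEOREM 5.1.** *Let $\alpha,\beta>0$.*

(a) *There is an explicit automatic method for $\Phi(\alpha,\beta)$ whose time $\tau$ satisfies $P(\tau>n)\le Cn^{-\gamma}$ for all members and all $n\ge1$.*

(b) *Suppose that $A$ and $B$ are so large that some density supported on $[-1,1]$ satisfies* (1.2) *with $A/2$ and $B/2$. Then for every automatic method for $\Phi(\alpha,\beta)$ there is a member for which*

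$$P(N>n)\ge cn^{-\gamma}\qquad\text{for all }n\ge1 .$$

*Under this assumption, the expected time can be bounded uniformly over the class if $(\alpha-1)(\beta-1)>2$. Otherwise every automatic method has $E(N)=\infty$ for some member.*

The last two assertions follow from (a) and (b), since $\gamma>1$ is equivalent to $(\alpha-1)(\beta-1)>2$. Part (a) combines two known devices: the series method (Devroye (1986b)) and the Poisson summation bound for the trapezoidal rule (Abate and Whitt (1992)). The new part is (b), proved in § 6. It shows that no use of randomization or adaptivity improves the rate.

*Proof of* (a). For $L\ge2(1+|x|)$ and an integer $J\ge1$, set

$$\tilde f(x)=\frac1L\sum_{|k|\le J}\phi(2\pi k/L)\,e^{-2\pi ikx/L}.$$

The untruncated sum equals $\sum_kf(x+kL)$. By (1.2),

$$|\tilde f(x)-f(x)|\le CL^{-1-\beta}+C(L/J)^\alpha .$$

Given $0<\varepsilon\le H(x)$, take $L=C\varepsilon^{-1/(1+\beta)}$ and $J=\lceil CL\varepsilon^{-1/\alpha}\rceil$ with $C$ large. Then $L\ge2(1+|x|)$ and the error is at most $\varepsilon$. The time is at most $C\varepsilon^{-\kappa}$, where $\kappa=1/\alpha+1/(1+\beta)$.

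> **A2.** REPEAT Generate $X$ with density $H/\int H$, and $Y$ uniformly on $[0,H(X)]$.
> &emsp;For $\varepsilon=H(X),H(X)/2,\dots$, compute $\tilde f(X)$ with error at most $\varepsilon$, and stop when $|Y-\tilde f(X)|>\varepsilon$.
> UNTIL $Y<\tilde f(X)$.
> EXIT with $X$.

Almost surely the pair is accepted exactly when $Y<f(X)$, so A2 is exact. The last $\varepsilon$ used is at least $|Y-f(X)|/4$. The time $\tau_1$ of one iteration is thus at most $C|Y-f(X)|^{-\kappa}$, and for $s>0$,

$$P(\tau_1>s)\le C\int\min\bigl(H(x),Cs^{-1/\kappa}\bigr)\,dx\le Cs^{-\beta/((1+\beta)\kappa)}=Cs^{-\gamma}.$$

Iteration $j$ is reached with probability $(1-1/\int H)^{j-1}$, independently of its own cost. Since $\sum_j1/(2j^2)<1$,

$$P(\tau>n)\le\sum_{j\ge1}\Bigl(1-\frac1{\int H}\Bigr)^{j-1}P\Bigl(\tau_1>\frac n{2j^2}\Bigr)\le Cn^{-\gamma}.\qquad∎$$

## 6. The lower bound

An exact method must never return a point of an interval on which the density vanishes. We show that such a hole can be dug without changing $\phi$ at the frequencies examined so far, and without leaving the class. The tool is a bounded trigonometric polynomial with prescribed zeros. It is known in signal processing as the null spectrum of the MUSIC algorithm (Schmidt (1986)).

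**LEMMA 6.1.** *Let $s_1,\dots,s_n$ be real, and let $m\ge8(2n+1)$ be an integer. There are real numbers $u_k$, $|k|<m$, with $u_0=1$ and $|u_k|\le\frac17$ for $k\ne0$, such that $\sum_ku_ke^{iks}$ vanishes at $0,s_1,\dots,s_n$ and has modulus at most $\frac87$ everywhere.*

*Proof.* Let $e(s)=(e^{is},\dots,e^{ims})\in\mathbb C^m$. Let $Q$ be the orthogonal projection onto the span of $e(0),e(\pm s_1),\dots,e(\pm s_n)$, and put

$$q(s)=1-\|Qe(s)\|^2/m .$$

This is a trigonometric polynomial of degree less than $m$. It takes values in $[0,1]$ and has the required zeros. The span is invariant under conjugation, so $q$ is even and its coefficients are real.

The nonnegative function $1-q$ has mean $(\operatorname{trace}Q)/m\le\frac18$. All its coefficients therefore have modulus at most $\frac18$. Divide $q$ by its constant coefficient, which is at least $\frac78$. ∎

We next construct the densities. Fix a $C^\infty$ function $b\ge0$ that vanishes outside $(-\frac34,\frac34)$ and satisfies $\sum_{j\in\mathbb Z}b(x-j)=1$. For $L=4^l$ and a small constant $c_0$, put

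$$\delta=L^{-(1+\beta)/\alpha},\qquad a=c_0L^{-1-\beta}=c_0\delta^\alpha,\qquad m=\lfloor L/(3\delta)\rfloor .$$

We use all $l\ge l_0$, where $l_0\ge1$ is so large that $m\ge32$. For $v\in\mathbb R^{3m}$, define the *$l$th block*

$$F_{l,v}(x)=a\sum_{j=1}^{3m}(1+v_j)\,b\Bigl(\frac{x-2L}\delta-j\Bigr).$$

It is supported in $[2L,4L]$, so different blocks have disjoint supports. It equals $a(1+v_j)$ on the interval $I_j=2L+\delta[j-\frac14,j+\frac14]$.

Write $\hat v(s)=\sum_jv_je^{ijs}$, and let $E$ be the hyperplane $\sum_jv_j=0$. We call $v\in E$ *admissible* if $\max_j|v_j|\le1$ and $\sup|\hat v|\le3$. We call it *small* if $\sum_j|v_j|<\frac14$. Small vectors are admissible.

For $v\in E$, the block has integral $3ma\delta\le c_0L^{-\beta}$, whatever $v$ is. Let $M$ be the sum of these integrals over $l$, and let $f_0$ be the density in the hypothesis of Theorem 5.1(b).

**LEMMA 6.2.** *If $c_0$ is small enough, then for all admissible $v^{(l)}$, $l\ge l_0$,*

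$$f=(1-M)f_0+\sum_lF_{l,v^{(l)}} \tag{6.1}$$

*belongs to $\Phi(\alpha,\beta)$.*

*Proof.* We have $M\le Cc_0$ and $0\le F_{l,v}\le2a$. So for small $c_0$, $f$ is a density bounded by $H$. For $|t|\le1$, the blocks contribute at most $M$ to $|\phi(t)|$.

Put $\sigma(x)=\sum_{j\ge1}b(x-j)$. Then $\sigma'$ is smooth with compact support, and $\sum_{j=1}^{3m}b(x-j)=\sigma(x)-\sigma(x-3m)$. For $|t|\ge1$ and $s=\delta|t|$, it follows that

$$|\hat F_{l,v}(t)|\le\frac{2a}{|t|}|\widehat{\sigma'}(s)|+3a\delta|\hat b(s)|\le Cc_0|t|^{-1-\alpha}\min(s^\alpha,s^{-\alpha}).$$

As $l$ varies, $s$ runs through a geometric progression. The sum over $l$ is thus at most $Cc_0|t|^{-1-\alpha}$. For small $c_0$, the blocks use at most half of the first bound in (1.2), and $f_0$ uses at most the other half. ∎

**LEMMA 6.3.** *Fix an automatic method for $\Phi(\alpha,\beta)$, an index $l$, and small vectors for all other blocks. Put $n=\lfloor m/16\rfloor-1$. For Lebesgue almost every small $v^{(l)}\in E$, the run on* (6.1) *satisfies*

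$$P(N\le n,\ X\in I_j)=0,\qquad m<j\le2m .$$

*Proof.* Fix $j$ and let $E_j=\{v\in E:v_j=-1\}$. Parametrize each of $E$ and $E_j$ affinely and bijectively by finitely many coordinates of $\theta$. The Fourier transform of (6.1), with $v^{(l)}=v(\theta)$, then defines two random boxes: $\xi$ for $E$, and $\xi'$ for $E_j$.

Given a list $S$ of at most $n$ frequencies, apply Lemma 6.1 to the points $\delta t$, $t\in S$. Set $u_k=0$ for $|k|\ge m$. For $v\in E$, define

$$v'_k=v_k-(1+v_j)u_{k-j},\qquad 1\le k\le3m .$$

All nonzero $u_{k-j}$ occur in this range, because $m<j\le2m$. Thus $v'\in E_j$, and $v$ and $v'$ give the same transform on $S$. Since also $E_j\subset E$, the boxes are equivalent up to $n$.

Let $G$ be the open set of those $\theta$ whose image $v\in E_j$ satisfies $|v_k|<1$ for $k\ne j$ and $\sup|\hat v|<3$. For $\theta\in G$, Lemma 6.2 shows that $\xi'_\theta$ is a member of the class, and its density vanishes on $I_j$. By exactness and Lemma 2.1,

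$$E(W;\ N\le n,\ X\in I_j)=0 \tag{6.2}$$

for the run on $\xi$.

Suppose that in this run $N\le n$ and the vector $v$ is small. Construct $v'$ from the frequencies of the run. Then

$$|v'_k|\le\tfrac14+\tfrac54\cdot\tfrac17<1\quad(k\ne j),\qquad \sup|\widehat{v'}|\le\tfrac14+\tfrac54\cdot\tfrac87<3 .$$

So some point of $G$ produces the observed answers from $\xi'$. By Lemma 2.2(i), $W>0$. Hence (6.2) gives $P(v\text{ small},\ N\le n,\ X\in I_j)=0$. The law of $v$ is equivalent to Lebesgue measure on $E$, and the lemma follows. ∎

*Proof of Theorem* 5.1(b). Choose the $v^{(l)}$ independently and uniformly among the small vectors. By Fubini's theorem, almost every choice satisfies the conclusion of Lemma 6.3 for all $l$ at once. Fix such a choice, and write $n_l$ for the value of $n$ in block $l$. Then

$$P(N>n_l)\ge\sum_{j=m+1}^{2m}P(X\in I_j)\ge m\cdot\frac\delta2\cdot\frac{3a}4\ge cL^{-\beta}.$$

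Now $n_l$ lies between constant multiples of $L/\delta=L^{\beta/\gamma}$. So $P(N>n_l)\ge cn_l^{-\gamma}$. Since $n_l\to\infty$ and $n_{l+1}/n_l$ is bounded, the estimate extends to all $n\ge1$. ∎

*Remark* 6.1. For $\beta<2$, (1.2) implies (1.1) with suitable constants. Conversely, (1.1) defines a tight class with an integrable bound on $|\phi|$. Suppose then that only (1.1) is kept from Devroye's assumptions, with $\alpha,\beta\le1$ and $A',B'$ large. An automatic method still exists, by Theorem 4.1. But $\gamma\le\frac13$, so none has finite expected time on the whole class.

## 7. An algorithm for unimodal densities

A unimodal density has no holes of the kind used in § 6. This changes the answer.

**THEOREM 7.1.** *For all $A,B,\alpha,\beta>0$, Algorithm* A3 *below is an automatic method for the unimodal members of $\Phi(\alpha,\beta)$. Its expected time is bounded by a constant that depends only on $A,B,\alpha,\beta$.*

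The algorithm first determines $f(x)$ within a constant factor. It then estimates $f(x)$ without bias from a random frequency, as in Devroye (1986a, § 4). Our estimate can be negative. Following an idea of Łatuszyński et al. (2011) and Jacob and Thiery (2015), we turn it into a coin by a Bernoulli factory. We use this result.

**LEMMA 7.1** (Huber (2016, Theorem 1)). *Let $k>1$ and $\eta\in(0,1)$ be given. From i.i.d. coins of unknown bias $p$ with $kp\le1-\eta$, one can produce a coin of bias $kp$ using on average at most $9.5k/\eta$ coins.*

Huber's algorithm spends a bounded number of operations per coin.

We begin by fixing some constants. Decreasing $\alpha$ enlarges the class, so we may assume $\alpha\le\frac12$. The inversion formula gives

$$|f(x)-f(y)|\le\frac A{2\pi}\int\min(2,|t||x-y|)\,|t|^{-1-\alpha}dt=C_1|x-y|^\alpha. \tag{7.1}$$

Fix a mode $x^*$. If $\int_{|x|>R}H\le\frac12$, then $f(x^*)\ge1/(4R)$. As $f(x^*)\le H(x^*)$, we have $|x^*|\le C$.

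We can therefore choose $r_0\in(0,\frac16]$, depending only on the four constants, with the following property. If $r\le r_0(1+|x|)$ and $x^*\in J:=[x-3r,x+3r]$, then

$$\max_Jf\le2\min_Jf. \tag{7.2}$$

Indeed, in that case $1+|x|\le2(1+|x^*|)$. So $J$ has length at most $Cr_0$, and for small $r_0$, (7.1) bounds the oscillation of $f$ on $J$ by $1/(8R)$.

A *level for $x$* is an integer power of two $\varepsilon\le2H(x)$. For a level, put $L=C_2\varepsilon^{-1/(1+\beta)}$, with $C_2$ so large that

$$L\ge8(1+|x|),\qquad \sum_{k\ne0}H(kL/2)\le\varepsilon/200 .$$

If $r\le r_0(1+|x|)$ and $k\neq0$, all points of $J+kL$ have modulus at least $|k|L/2$. Hence

$$\sum_{k\ne0}\ \max_{J+kL}f\le\varepsilon/200. \tag{7.3}$$

For such an $r$ we define a periodic window. Let $m$ be the least odd integer with $m\ge L/r$, so that $m\le2L/r$. Let $K$ be the least positive integer such that

$$4^{-K}(\Omega+B)\le\varepsilon/200,\qquad\text{where }\Omega=4\pi K/r. \tag{7.4}$$

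Put

$$D(y)=\frac{\sin(m\pi y/L)}{m\sin(\pi y/L)},\qquad w(y)=D(y)^{2K}=\sum_kc_ke^{it_ky},\qquad t_k=\frac{2\pi k}L .$$

The sequence $(c_k)$ is the $2K$-fold convolution of the uniform law on $m$ consecutive integers centred at $0$. It has at most $2Km$ nonzero terms, all with $|t_k|\le\Omega$. Running sums compute it in time $O(K^2m)$.

We have $|D|\le1$ and $|D'|\le2\pi/r$. Also $|D(y)|\le\frac12$ when $y$ is at distance at least $r$ from $L\mathbb Z$. Therefore $w(0)=1$, $0\le w\le1$, $|w'|\le\Omega$, and

$$w\le4^{-K},\qquad |w'|\le2\Omega4^{-K}\qquad\text{outside }[-r,r]+L\mathbb Z. \tag{7.5}$$

The number $I=\int_{-r}^rw$ is an explicit finite sum. It is at least $1/\Omega$, because $w(y)\ge1-\Omega|y|$ and $1/\Omega\le r$. Define

$$M(z)=\frac1I\int f(z+y)w(y)\,dy=\frac1I\sum_kc_ke^{-it_kz}\phi(t_k).$$

By (7.3)–(7.5), for $|z-x|\le2r$,

$$\min_{[z-r,z+r]}f\ \le\ M(z)\ \le\ \max_{[z-r,z+r]}f+\varepsilon/100. \tag{7.6}$$

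The *test at $(x,\varepsilon,r)$* computes

$$\ell=\min_\pm M(x\pm2r)-\varepsilon/100,\qquad u=2\max_\pm M(x\pm2r).$$

Its outcome is *low* if $u\le\varepsilon/2$. Otherwise it is *flat* if $\ell\ge\varepsilon/100$ and $u\le5\varepsilon$. In the remaining case it is undecided. The *search at $(x,\varepsilon)$* starts with $r=r_0(1+|x|)$ and halves $r$ until the test is decided.

**LEMMA 7.2.** *We always have $\ell\le f\le u$ on $[x-r,x+r]$. If $f(x)\le\varepsilon$, the search stops, and its final $r$ satisfies*

$$\frac1r\le\frac C{1+|x|}+\sum_{z\in Z_\varepsilon}\frac C{\varepsilon^{1/\alpha}+|x-z|}. \tag{7.7}$$

*Here $Z_\varepsilon$ is the set of at most four endpoints of the intervals $\{f>\varepsilon/5\}$ and $\{f>2\varepsilon\}$.*

*Proof.* By (7.6), each outer third of $J$ contains a point where $f\ge\ell$. Unimodality gives $f\ge\ell$ on the middle third.

If $x^*\notin J$, then $f$ is monotone on $J$. On the middle third it is then at most its minimum over one of the outer thirds, and (7.6) gives $f\le u$. If $x^*\in J$, use (7.2) and (7.6).

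Also by (7.6), $\ell\ge\min_Jf-\varepsilon/100$ and $u\le2\max_Jf+\varepsilon/50$. The test is therefore decided if

$$f\le\varepsilon/5\ \text{ on }J\qquad\text{or}\qquad \varepsilon/10\le f\le2\varepsilon\ \text{ on }J .$$

Since $f(x)\le\varepsilon$, one of these holds when $J$ misses $Z_\varepsilon$. By (7.1), one also holds when $C_1(6r)^\alpha\le\varepsilon/10$. So the search stops.

If the final $r$ is not the initial one, the test at $2r$ was undecided. Then $r\ge c\varepsilon^{1/\alpha}$, and $|x-z|\le6r$ for some $z\in Z_\varepsilon$. This proves (7.7). ∎

Write $\lambda=\log(2+1/\varepsilon)$. When $f(x)\le\varepsilon$, every $r$ tried in the search satisfies $c\varepsilon^{1/\alpha}\le r\le C\varepsilon^{-1/(1+\beta)}$. Thus $K\le C\lambda$. Summing a geometric series, we see that the search takes time at most $C\lambda^2L/r$, with $r$ its final value.

**LEMMA 7.3.** *If $f(x)\le\varepsilon$ and the search ends with the outcome flat, a coin of bias exactly $f(x)/(2\varepsilon)$ can be produced in expected time at most $C\lambda^5L/r$.*

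*Proof.* Put $F(y)=f(x+y)w(y)$. Then $F(0)=f(x)$, and

$$\hat F(t)=\sum_kc_ke^{-i(t+t_k)x}\phi(t+t_k) \tag{7.8}$$

can be computed in time $C\lambda L/r$. Since $f\le5\varepsilon$ on $[x-r,x+r]$, (7.6) gives $\int F=IM(x)\le11r\varepsilon$.

The total variation of $F$ is at most

$$\int w(y)\,|df(x+y)|+\int f(x+y)|w'(y)|\,dy .$$

The variation of a nonnegative unimodal function on an interval is at most twice its maximum there. So the interval $[kL-r,kL+r]$ contributes at most $2+2r\Omega=2+8\pi K$ times the maximum of $f(x+\cdot)$ on it. By (7.3), these maxima sum to at most $5\varepsilon+\varepsilon/200$. By (7.4) and (7.5), the rest of the line contributes at most $4^{-K}(2B+2\Omega)\le\varepsilon/100$.

The variation is thus at most $140K\varepsilon$, and this bounds $|t\hat F(t)|$. For $|t|\ge2\Omega$, (7.8) gives the further bound $|\hat F(t)|\le A|t/2|^{-1-\alpha}$. With $T_0=\max(2\Omega,\varepsilon^{-1/\alpha})$, we conclude that

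$$|\hat F(t)|\le h(t):=\begin{cases}160K\varepsilon/(|t|+1/r),&|t|\le T_0,\\ A|t/2|^{-1-\alpha},&|t|>T_0 .\end{cases}$$

Put $\Lambda=\int h/(2\pi\varepsilon)$. Since

$$\int h=320K\varepsilon\log(1+rT_0)+2^{2+\alpha}A\,T_0^{-\alpha}/\alpha$$

and $rT_0\ge8\pi$, we have $2<\Lambda\le C\lambda^2$.

Generate $T$ with density $h/\int h$, which takes constant time by inversion. Then toss a coin of bias $\frac12(1-\operatorname{Re}\hat F(T)/h(T))$. By Fourier inversion, its unconditional bias is

$$p=\frac12\Bigl(1-\frac{f(x)}{\Lambda\varepsilon}\Bigr).$$

The outcome flat guarantees $f(x)\ge\varepsilon/100$, so $2p\le1-1/(100\Lambda)$. Lemma 7.1 gives a coin of bias $2p$ from at most $C\Lambda$ tosses on average. Its complement has bias $f(x)/(\Lambda\varepsilon)$.

Apply Lemma 7.1 again to these complements, with $k=\Lambda/2$ and $\eta=\frac12$. This is allowed because $f(x)\le\varepsilon$. The result has bias $f(x)/(2\varepsilon)$. By Wald's identity, the expected number of evaluations of (7.8) is at most $C\Lambda^2\le C\lambda^4$. ∎

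> **A3.** REPEAT
> &emsp;Generate $X$ with density $H/\int H$. Let $\varepsilon$ be the least integer power of two with $\varepsilon\ge H(X)$.
> &emsp;Set Accept ← False. Set Alive ← True with probability $\varepsilon/(2H(X))$, and False otherwise.
> &emsp;WHILE Alive DO
> &emsp;&emsp;Carry out the search at $(X,\varepsilon)$.
> &emsp;&emsp;IF flat THEN Accept ← the coin of Lemma 7.3, Alive ← False
> &emsp;&emsp;ELSE $\varepsilon\leftarrow\varepsilon/2$, Alive ← a fair coin.
> UNTIL Accept.
> EXIT with $X$.

*Proof of Theorem* 7.1. Consider one iteration, given $X=x$. The inequality $f(x)\le\varepsilon$ holds at the start. By Lemma 7.2, it survives each halving after the outcome low. The searches are deterministic, so each level $\varepsilon$, down to and including the first flat one, is entered with probability $\varepsilon/(2H(x))$.

If $f(x)>0$, there is a first flat level, and the probability of acceptance is

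$$\frac\varepsilon{2H(x)}\cdot\frac{f(x)}{2\varepsilon}=\frac{f(x)}{4H(x)}.$$

If $f(x)=0$, no level is flat, and the iteration almost surely ends in rejection. Thus A3 is exact, and its expected number of iterations is $4\int H$.

A level that is entered costs expected time at most $C\lambda^5L/r$, and it can be entered only when $|x|\le L$. The integral of the right side of (7.7) over $|x|\le L$ is at most $C\lambda$. Multiply the cost by the probability of entering the level, integrate against $H/\int H$, and sum over levels. The expected time of one iteration is at most

$$C+C\sum_{\varepsilon}\varepsilon L\lambda^6\ \le\ C+C\sum_{\varepsilon}\varepsilon^{\beta/(1+\beta)}\log^6(2+1/\varepsilon),$$

where $\varepsilon$ runs through the powers of two not exceeding $2B$. The series converges for every $\beta>0$. Wald's identity completes the proof. ∎

No attempt has been made to obtain practical constants.

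## 8. Self-decomposable laws and sums

For unimodal densities, the bound on $f$ in (1.2) can be read from $\phi$.

**LEMMA 8.1.** *A unimodal density that satisfies* (1.1) *with $\alpha,\beta>0$ satisfies* (1.2)*, with $A$ and $B$ depending only on $A',B',\alpha,\beta$.*

*Proof.* The bound on $\phi$, and with it a bound on $\sup f$, follow from (1.1) and $|\phi|\le1$. The truncation inequality gives

$$P(|X|>x)\le x\int_0^{2/x}(1-\operatorname{Re}\phi(t))\,dt\le2^{1+\beta}B'x^{-\beta}.$$

Choose $a$ so that the right side is less than $\frac12$ at $x=a$. A mode at or beyond $3a$ would give $[a,3a]$ at least as much mass as $[-a,a]$, which is impossible. The same holds on the left. For $|x|\ge6a$, monotonicity now gives $f(x)\le2P(|X|>|x|/2)/|x|$. ∎

Thus convexity of $\phi$ can be replaced by unimodality of $f$ in Devroye's assumptions. Symmetry and the value of $\int\phi$ are then no longer needed, and the expected time is finite.

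*Example* 8.1. (*Self-decomposable laws.*) Such a law has Lévy density $k(x)/|x|$, where $k$ is nonincreasing in $|x|$ on each half-line (Sato (1999)). It is unimodal by the theorem of Yamazato (1978). Suppose that $k(0+)+k(0-)>1$, and that $E|X|^\beta<\infty$ for some $\beta\in(0,2]$.

Choose $a>0$ with $1+\alpha:=k(a)+k(-a)>1$. For a constant $a'$,

$$\log|\phi(t)|\le-(1+\alpha)\int_0^a\frac{1-\cos tx}x\,dx\le a'-(1+\alpha)\log|t| .$$

Also $1-\operatorname{Re}\phi(t)\le2|t|^\beta E|X|^\beta$. So (1.1) holds. Given upper bounds for its constants, A3 generates the law from $\phi$ in finite expected time. This covers the nondegenerate stable laws of every index in $(0,2)$ and every skewness, and their exponentially tempered versions.

*Example* 8.2. (*Sums.*) Let $X_1,X_2,\dots$ be i.i.d. with a symmetric unimodal density. Assume the first bound of (1.1), and that $1-\phi(t)\sim a|t|^\beta$ as $t\to0$, with $a>0$ and $0<\beta\le2$. The normalized sum $n^{-1/\beta}(X_1+\dots+X_n)$ has characteristic function $\phi_n(t)=\phi(tn^{-1/\beta})^n$, which can be evaluated in constant time. Its density is unimodal, by Wintner's theorem that convolution preserves symmetric unimodality (see Dharmadhikari and Joag-Dev (1988)).

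The inequality $1-\phi^n\le n(1-\phi)$ gives the second bound of (1.1) for $\phi_n$, uniformly in $n$. There are $a'>0$ and $\rho<1$ such that $|\phi(s)|\le e^{-a'|s|^\beta}$ for $|s|\le1$ and $|\phi(s)|\le\rho$ for $|s|\ge1$. Hence

$$|\phi_n(t)|\le\max\bigl(e^{-a'|t|^\beta},\ A'\rho^{n-1}n^{(1+\alpha)/\beta}|t|^{-1-\alpha}\bigr),$$

which gives the first bound uniformly in $n$. With one choice of constants, A3 therefore generates $X_1+\dots+X_n$ exactly, in expected time bounded over all $n$.
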